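# Sharp geometric thresholds for the proximal parameter in generalized fractional programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Strodiot, Crouzeix, Ferland and Nguyen proved that their proximal Dinkelbach-type method is superlinear under quadratic growth, provided that the proximal parameters $\alpha_k$ tend to infinity and that the iterates converge. They obtained convergence of the iterates only for bounded parameters. We show that this assumption cannot be dropped in general, and we determine exactly when it can for $\alpha_k=\alpha_0q^k$, $q>1$. We consider convex data on a compact set, with positive Lipschitz denominators that vary by a factor of at most $\kappa>1$ on the solution set. The method uses normalized weights and strong $c$-approximations with $c>1/2$. Put $q_*=\kappa/(\kappa-1)$. Convergence of the iterates is guaranteed if and only if $q<q_*$. Under quadratic growth the condition is $q\le q_*$, and for linear ratios on a polytope it is $q<q_*^2$. In the last two cases it also gives finite length and superlinear convergence. Outside these ranges there are problems on which even exact proximal steps cycle asymptotically, and the values converge only linearly.

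**Keywords** Fractional programming · Dinkelbach algorithms · Proximal point methods · Superlinear convergence · Counterexamples

**AMS Classification** 90C32 · 90C26 · 65K05

## 1 Introduction

We are concerned with the problem

$$(P)\qquad \lambda^*=\min_{x\in X}\lambda(x),\qquad \lambda(x)=\max_{1\le i\le p}\frac{f_i(x)}{g_i(x)},$$

where $X\subset\mathbb R^n$ is compact and convex and the $g_i$ are positive. Its solution set is denoted by $X^*$. Given $x^k\in X$, put $\lambda_k=\lambda(x^k)$ and

$$F^k(x)=\max_{1\le i\le p}\frac{f_i(x)-\lambda_kg_i(x)}{g_i(x^k)}.$$

The normalized algorithm of Crouzeix et al. [5,6] takes a minimizer of $F^k$ as $x^{k+1}$. Its values converge superlinearly when its iterates converge, and Borde and Crouzeix [4] obtained order at least $(1+\sqrt5)/2$ under regularity conditions. Gugat [9] designed a different algorithm that is always superlinear. To cope with multiple solutions, Gugat [10] and Roubi [14] replaced the subproblem by

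$$\min_{x\in X}\Big\{F^k(x)+\frac1{2\alpha_k}\|x-x^k\|^2\Big\}.$$

Strodiot et al. [16] made this scheme implementable by means of a bundle method. Their Theorem 2.2 gives convergence of $\{x^k\}$ when $\{\alpha_k\}$ is bounded. Their Theorem 2.4 gives superlinear convergence of $\{\lambda_k\}$ under a quadratic growth condition (H), when $\alpha_k\to\infty$ and $\{x^k\}$ converges. The first theorem therefore never supplies the hypothesis of the second. This matters precisely when $(P)$ has several solutions, which is the case that motivates the regularization.

The introduction of [16] also leaves open whether Roubi's condition $\sum\sqrt{\eta_k\alpha_k}<\infty$ holds for the tolerances used there. These are $\eta_k=(1-c)\|x^{k+1}-x^k\|^2/\alpha_k$, so the question is whether $\{x^k\}$ has finite length.

For a fixed convex function with a minimizer, exact proximal iterates converge however fast $\alpha_k$ grows [13]. Recent complexity analyses of bundle methods [7,12] also concern a fixed convex function. Further proximal methods for $(P)$ appear in [1,2]. To our knowledge, neither a divergent example nor a sharp growth condition has been given for the method of [16].

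In this paper we provide both. Suppose that each $g_i$ varies by a factor of at most $\kappa>1$ on $X^*$, and let $\alpha_k=\alpha_0q^k$ with $q>1$. Under the assumptions of Sect. 2 (convex data, Lipschitz denominators, strong $c$-approximations with $c>1/2$), we obtain the following classification.

**Table 1** Necessary and sufficient conditions for $\{x^k\}$ to converge on all problems of a class

| Class of problems | Condition |
|---|---|
| No growth assumption | $q<\kappa/(\kappa-1)$ |
| Quadratic growth (H) | $q\le\kappa/(\kappa-1)$ |
| Linear ratios on a polytope | $q<(\kappa/(\kappa-1))^2$ |

In the last two classes the condition also yields finite length and superlinear convergence. The thresholds tend to $1$ as $\kappa\to\infty$, so every geometric schedule fails on some linear problem. On the other hand, every subexponential schedule tending to infinity succeeds under (H). We also show that, even when all the hypotheses of [16, Theorem 2.4] hold, the length can be infinite and the superlinear convergence arbitrarily slow.

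Section 2 contains the convergence theorems. In Sect. 3 we build a linear problem on which the iterates cycle. In Sect. 4 we build problems around prescribed iterates and complete the proof of Table 1. Section 5 lists what remains open.

## 2 Convergence with unbounded parameters

Throughout the paper, $X$ is nonempty, compact and convex, with diameter $R$. The $f_i$ are continuous, the $g_i$ are positive and Lipschitz on $X$, and $f_i-\lambda g_i$ is convex for $\lambda\in[\lambda^*,\lambda_0]$. We fix $c\in(1/2,1)$ and positive parameters $\alpha_k\to\infty$.

**Algorithm 2.1** Start from $x^0\in X$. At step $k$, choose a convex function $\varphi^k\le F^k$ on $X$ such that the minimizer $x^{k+1}$ of $\varphi^k+\|\cdot-x^k\|^2/(2\alpha_k)$ over $X$ satisfies

$$F^k(x^{k+1})-\varphi^k(x^{k+1})\le\frac{1-c}{\alpha_k}\|x^{k+1}-x^k\|^2. \tag{1}$$

Such a function is called a *strong $c$-approximation* in [16], and the bundle method B2 of that paper constructs one. The choice $\varphi^k=F^k$ is always allowed, and we then call the step *exact*. The weights $\beta g_i(x^k)$ of [16, Theorem 2.4] reduce to ours by rescaling $\alpha_k$.

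**Definition 2.1** Put $h_i=f_i-\lambda^*g_i$.

1. Problem $(P)$ has *spread at most $\kappa$* if $g_i(x)\le\kappa g_i(x')$ for all $i$ and all $x,x'\in X^*$.
2. It satisfies (H) if, for some $\sigma>0$, we have $\max_ih_i(x)\ge\sigma\operatorname{dist}(x,X^*)^2$ for all $x\in X$ near $X^*$.
3. It is *linear* if $X$ is a polytope and all $f_i,g_i$ are affine.

In this section $(P)$ has spread at most $\kappa$, where $\kappa>1$. We write

$$\rho=1-1/\kappa,\qquad e_k=\lambda_k-\lambda^*,\qquad d_k=\|x^{k+1}-x^k\|,$$

$$\delta_k=\operatorname{dist}(x^k,X^*),\qquad t_k=-F^k(x^{k+1}),\qquad r_k=\min_i\frac{g_i(x^k)}{g_i(x^{k+1})}.$$

The letter $C$ denotes positive constants independent of $k$. Since the $g_i$ are Lipschitz and bounded away from zero,

$$r_k\ge1/C,\qquad |r_k-1|\le Cd_k,\qquad r_k\ge1/\kappa-C(\delta_k+\delta_{k+1}). \tag{2}$$

The first inequality below is the usual estimate for proximal steps with relative errors (compare [15]).

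**Lemma 2.1** *For all $k$, all $i$ and all $x\in X$,*

$$\|x^{k+1}-x\|^2+(2c-1)d_k^2\le\|x^k-x\|^2+2\alpha_k\,[F^k(x)+t_k], \tag{3}$$

$$h_i(x^{k+1})\le e_kg_i(x^{k+1})-t_kg_i(x^k), \tag{4}$$

$$t_k\ge0,\qquad e_{k+1}\le e_k-r_kt_k,\qquad d_k^2\le C\alpha_ke_k, \tag{5}$$

$$t_k\ge e_k(1-C\delta_k)+\frac{(2c-1)d_k^2-\delta_k^2}{2\alpha_k}, \tag{6}$$

$$e_{k+1}\le Ce_k(d_k+\delta_k)+\frac{\delta_k^2}{2\alpha_k}. \tag{7}$$

*Moreover, $e_k\to0$ and $\delta_k\to0$.*

*Proof* Strong convexity of the subproblem gives

$$\varphi^k(x^{k+1})+\frac{d_k^2+\|x-x^{k+1}\|^2}{2\alpha_k}\le\varphi^k(x)+\frac{\|x-x^k\|^2}{2\alpha_k}.$$

Together with (1) and $\varphi^k\le F^k$, this yields (3). Taking $x=x^k$ gives $cd_k^2\le\alpha_kt_k$.

Inequality (4) follows from the definition of $t_k$. Dividing it by $g_i(x^{k+1})$ and maximizing over $i$, we get $e_{k+1}\le e_k-r_kt_k$. Hence $t_k\le C(e_k-e_{k+1})\le Ce_k$, which proves (5) and shows that $t_k\to0$.

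For $x^*\in X^*$ we have $h_i(x^*)\le0$, and so

$$F^k(x^*)\le-e_k\min_i\frac{g_i(x^*)}{g_i(x^k)}. \tag{8}$$

Inserting the solution nearest to $x^k$ in (3) gives (6). Then (7) follows from $e_{k+1}\le e_k-t_k+|1-r_k|t_k$.

Finally, (3) and (8) give $e_k/C\le t_k+R^2/(2\alpha_k)\to0$. By compactness, $\delta_k\to0$. □

By (5), the sequence is stationary once $e_k=0$. We disregard this case from now on.

**Theorem 2.1** *If $\limsup\alpha_{k+1}/\alpha_k<1/\rho$, then $\{x^k\}$ converges to a solution of $(P)$.*

*Proof* Choose $q<1/\rho$ with $\alpha_{k+1}\le q\alpha_k$ for large $k$, and put $b_k=\alpha_ke_k$. By (2), (5) and (6),

$$e_{k+1}\le(\rho+o(1))e_k+o(1/\alpha_k).$$

Thus $b_{k+1}\le(q\rho+o(1))b_k+o(1)$, so that $b_k\to0$. By (5), $d_k\to0$. Using (2) and (5) again, we obtain $t_k\le e_k-e_{k+1}+o(e_k)$.

Let $x^*\in X^*$ be a limit point of $\{x^k\}$. By (8), $F^k(x^*)\le-(1/\kappa-o(1))e_k$. For large $k$, (3) therefore gives

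$$\|x^{k+1}-x^*\|^2-\|x^k-x^*\|^2\le2\alpha_k\,[(\rho+o(1))e_k-e_{k+1}]\le\frac2q\,(b_k-b_{k+1}).$$

The sequence $\|x^k-x^*\|^2+2b_k/q$ is eventually nonincreasing and has a subsequence tending to zero. Hence $x^k\to x^*$. □

To reach and pass the ratio $1/\rho$, we show that it is enough for the steps to be short on average. We call step $k$ *long* if $(2c-1)d_k^2\ge2\delta_k^2$. For a long step, (6) gives

$$t_k\ge e_k(1-C\delta_k)+\frac{(2c-1)d_k^2}{4\alpha_k}. \tag{9}$$

For every other step, $d_k\le C\delta_k$.

**Lemma 2.2** *Assume (H). Then:*

*(i) $e_k=O(\rho^k)$, $\ \sum_{j\ge k}e_j=O(e_k)$ and $\sum_k\delta_k<\infty$;*

*(ii) if $\sup_{k\ge1}\alpha_k^{1/k}<\infty$ and $\sum_{j<k}d_j^2=o(k)$, then $\sum_kd_k<\infty$ and $e_{k+1}/e_k\to0$.*

*Proof* By (H), $\delta_k^2\le Ce_k$. Hence (7) gives

$$e_{k+1}/e_k\le C(d_k+\delta_k+1/\alpha_k). \tag{10}$$

(i) For large $k$ we have $e_{k+1}\le(\rho+C\sqrt{e_k})\,e_k$. Indeed, this follows from (2), (5) and (9) for a long step, and from (10) for any other step. So $e_{k+1}/e_k$ is eventually bounded by a constant less than $1$. This proves the last two assertions, and also $\sum\sqrt{e_k}<\infty$. The product $\prod(1+C\sqrt{e_k}/\rho)$ then converges, which proves the first.

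(ii) By (10), the inequality of arithmetic and geometric means, and the Cauchy–Schwarz inequality,

$$(e_k/e_0)^{1/k}\le\frac Ck\sum_{j<k}(d_j+\delta_j+1/\alpha_j)\to0.$$

Thus $(\alpha_ke_k)^{1/k}\to0$, and $\sum d_k<\infty$ by (5). Now (10) gives $e_{k+1}/e_k\to0$. □

Let $S$ be the unit simplex of $\mathbb R^p$, and write $h=(h_i)$ and $g=(g_i)$. The $h_i$ are convex and $\min_X\max_ih_i=0$. By the minimax theorem, the set

$$S^*=\{\mu\in S:\ \langle\mu,h(x)\rangle\ge0\ \text{ for all }x\in X\}$$

is therefore nonempty. From (4) we obtain

$$t_k\langle\mu,g(x^k)\rangle\le e_k\langle\mu,g(x^{k+1})\rangle\qquad(\mu\in S^*). \tag{11}$$

The next two proofs use (11) to show that these averages of the denominators are almost nondecreasing.

**Theorem 2.2** *Assume (H) and $\alpha_k=O(k\rho^{-k})$. Then $\{x^k\}$ has finite length and converges to a solution, and $e_{k+1}/e_k\to0$.*

*Proof* Fix $\mu\in S^*$ and put $G_k=\langle\mu,g(x^k)\rangle$. For a long step, (9) and (11) give

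$$G_{k+1}-G_k\ge-C\delta_k+\frac{d_k^2}{C\alpha_ke_k}.$$

For any other step, $G_{k+1}-G_k\ge-C\delta_k$ by Lipschitz continuity. So the numbers $\gamma_k=G_{k+1}-G_k+C\delta_k$ are nonnegative. They are summable because $\{G_k\}$ is bounded and $\sum\delta_k<\infty$. For both kinds of step, Lemma 2.2(i) now gives

$$d_k^2\le C(\alpha_ke_k\gamma_k+\delta_k^2)\le C\big((k+1)\gamma_k+\delta_k^2\big).$$

By Kronecker's lemma, $\sum_{j<k}d_j^2=o(k)$, and Lemma 2.2(ii) applies. □

For linear problems we use Hoffman's theorem [11]: for every matrix $A$ there is a constant $C$ such that $\operatorname{dist}(x,\{y:Ay\le b\})\le C\|(Ax-b)^+\|$ for all $x$ and all $b$ for which the system is consistent.

**Theorem 2.3** *Assume that $(P)$ is linear and that $\alpha_k=o(\rho^{-2k})$. Then $\{x^k\}$ has finite length and converges to a solution, and $e_{k+1}/e_k\to0$. Moreover, $e_{k+1}=O(\alpha_ke_k^2)$.*

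*Proof* Apply Hoffman's theorem to $X^*=\{x\in X:h(x)\le0\}$. This gives (H) and $\delta_k\le Ce_k$, so that $t_k\ge e_k-Ce_k^2$ by (6). By (11),

$$\langle\mu,g(x^{k+1})-g(x^k)\rangle\ge-Ce_k\qquad(\mu\in S^*).$$

Let $x^*$ be a limit point of $\{x^k\}$. Summing these inequalities and using Lemma 2.2(i), we find a constant $C_1$ such that

$$\langle\mu,g(x^*)-g(x^{k+1})\rangle\ge-C_1e_k\qquad(\mu\in S^*). \tag{12}$$

Put

$$\beta^k=e_kg(x^*)-t_kg(x^k)+C_1e_k^2\,(1,\dots,1).$$

Then $\|\beta^k\|\le Ce_k$. By (11) and (12), $\langle\mu,\beta^k\rangle\ge0$ for all $\mu\in S^*$.

We claim that the system $y\in X$, $h(y)\le\beta^k$ is consistent for large $k$. The function $\psi(\mu)=\min_X\langle\mu,h\rangle$ is a minimum of finitely many linear functions. On $S$ it is nonpositive and vanishes exactly on $S^*$. By Hoffman's theorem, for large $k$ and all $\mu\in S$,

$$\psi(\mu)\le-\operatorname{dist}(\mu,S^*)/C\le-\|\beta^k\|\operatorname{dist}(\mu,S^*)\le\langle\mu,\beta^k\rangle.$$

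The minimax theorem then gives $\min_X\max_i(h_i-\beta_i^k)\le0$, as claimed.

Since $h(x^*)\le0$, a third application of Hoffman's theorem yields a solution $y^k$ of this system with $\|y^k-x^*\|\le Ce_k$. It satisfies

$$F^k(y^k)\le\max_i\frac{\beta_i^k-e_kg_i(y^k)}{g_i(x^k)}\le-t_k+Ce_k^2.$$

Taking $x=y^k$ in (3), we obtain

$$\|x^{k+1}-x^*\|^2+(2c-1)d_k^2\le\|x^k-x^*\|^2+Ce_k+C\alpha_ke_k^2.$$

The last two terms tend to zero because $e_k=O(\rho^k)$. Hence $\sum_{j<k}d_j^2=o(k)$, and Lemma 2.2(ii) applies.

For the last assertion, (2) and (5) give $t_k\le e_k(1+Cd_k)$. Comparison with (6) yields $d_k^2\le C\alpha_ke_k(d_k+e_k)$, and so $d_k\le C\alpha_ke_k$. It remains to use (7). □

In this situation $e_k^{1/k}\to0$ and $e_{k+1}\le C\rho^{-2k}e_k^2$. The numbers $E_k=C\rho^{-2k-2}e_k$ thus tend to zero and satisfy $E_{k+1}\le E_k^2$. Accuracy $\varepsilon$ is therefore reached in $O(\log\log(1/\varepsilon))$ steps. We show next that this count can jump to order $\log(1/\varepsilon)$ as soon as $\alpha_k$ is of order $\rho^{-2k}$.

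## 3 Building a cycling linear problem

Two observations will be used in this section and the next.

First, multiplying all numerators by $M>0$ has the same effect on the iterates as replacing $\alpha_k$ by $M\alpha_k$.

Second, an exact step finds a sufficiently sharp minimum (compare [8]):

$$\text{if } F^k(x)\ge F^k(x')+\tau\|x-x'\|\text{ on }X\text{ and }\alpha_k\tau\ge R,\text{ then the exact step gives }x^{k+1}=x'. \tag{13}$$

This holds for $x'\in X$ because $\|x-x^k\|^2-\|x'-x^k\|^2\ge-2R\|x-x'\|$.

**Problem 3.1** Fix $\kappa>1$ and put $\epsilon=1/(6\kappa)$. Indices are taken modulo $3$. The variables are $x=(u,z,y)\in X=U\times Z\times[0,1]$, where

$$U=\Big\{u\in\mathbb R^3:\ \sum_i u_i=0,\ |u_i|\le\tfrac14\Big\},\qquad Z=\Big\{z\in\mathbb R^3:\ \sum_i z_i=\kappa+2,\ z_i\ge1\Big\}.$$

Put $\ell_i(u)=u_i-\epsilon u_{i-1}$ and $b_i(u)=1-\ell_i(u)$. The six ratios are

$$\frac{u_i}{z_i}\quad\text{and}\quad\frac{y}{b_i(u)},\qquad i=1,2,3.$$

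We have $b_i\in[1/2,3/2]$ on $U$, $\lambda^*=0$ and $X^*=\{0\}\times Z\times\{0\}$. The spread is $\kappa$. We denote by $v^j$ the vertex of the triangle $Z$ whose $j$th coordinate is $\kappa$.

The idea is as follows. The first three ratios force $u^{k+1}\approx\lambda_k(z^{k+1}-z^k)$. The last three penalize $\max_i\ell_i(u^{k+1}-u^k)$. The method therefore tries to repeat its previous move in $z$, enlarged by the factor $\lambda_{k-1}/\lambda_k$. This would lead out of $Z$, and the asymmetry $\epsilon$ deflects the move to the next vertex.

In the rest of this section, all constants depend only on $\kappa$.

**Lemma 3.1** *There are $\eta\in(0,1/(4\kappa)]$ and $C$ with the following property. Suppose that $x^k=(\bar u,\bar z,\bar y)$ and $\lambda=\lambda_k$ satisfy, for some $j$,*

$$0<\lambda<\eta,\qquad\|\bar z-v^j\|<\eta,\qquad\big\|\bar u/\lambda-(v^j-v^{j-1})/\rho\big\|<\eta. \tag{14}$$

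*Then there is a point $x'=(u',v^{j+1},0)\in X$ with $\|u'-\lambda(v^{j+1}-\bar z)\|\le C\lambda^2$ such that, for all $x\in X$,*

$$\lambda\|u-u'\|+\lambda^2\|z-v^{j+1}\|+y\le C\,[F^k(x)-F^k(x')]. \tag{15}$$

*Proof* By cyclic symmetry we may take $j=1$. Put $z'=v^2=(1,\kappa,1)$ and define $u(s)$ by

$$u_i(s)=\lambda\,[z_i'-(1-s)\bar z_i]\quad(i=1,2),\qquad u_3(s)=-u_1(s)-u_2(s).$$

Then $u(0)=\lambda(z'-\bar z)$. By (14), the vector $\omega=(u(0)-\bar u)/\lambda$ equals $(1-2\kappa,\ \kappa-1,\ \kappa)+O(\eta)$. Hence

$$\ell_3(\omega)\ge\kappa-\tfrac16-O(\eta),\qquad\ell_2(\omega)\le\kappa-\tfrac23+O(\eta),\qquad\ell_1(\omega)\le-1+O(\eta).$$

For small $\eta$ we thus have $\ell_3(\omega)\ge1/2$ and $\ell_3(\omega)\ge\ell_i(\omega)+1/4$ for $i=1,2$.

The linear equation $s\,b_3(\bar u)=\ell_3(u(s)-\bar u)$ has a solution $s=\lambda\ell_3(\omega)+O(\lambda^2)>0$. Put $u'=u(s)$. Decreasing $\eta$ if necessary, we have $u'\in U$, $u'=u(0)+O(\lambda^2)$ and

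$$\ell_i(u'-\bar u)=\lambda\ell_i(\omega)+O(\lambda^2)\le s\,b_i(\bar u)\qquad(i=1,2).$$

So $b_i(u')\ge(1-s)b_i(\bar u)$ for all $i$, with equality for $i=3$. Also $u_3'-\lambda z_3'\le-\lambda\bar z_3$. It follows that $F^k(x')=-\lambda(1-s)$. This value is attained by the terms belonging to $u_1/z_1$, $u_2/z_2$ and $y/b_3$.

Let $x\in X$ and $\Delta=F^k(x)-F^k(x')$. These three terms give

$$A_i:=u_i-u_i'-\lambda(z_i-z_i')\le\bar z_i\Delta\quad(i=1,2),\qquad A_3:=y+\lambda\ell_3(u-u')\le b_3(\bar u)\Delta.$$

From $\sum u_i=\sum u_i'=0$ and $\sum z_i=\kappa+2$, we get the identity

$$\lambda A_1+\lambda(1+\epsilon)A_2+A_3=y+\lambda^2\,[\epsilon(z_1-1)+(1+\epsilon)(z_3-1)].$$

Its right-hand side is at least $y+\lambda^2\|z-z'\|/C$. Hence $\Delta\ge0$ and $y+\lambda^2\|z-z'\|\le C\Delta$.

The three terms on the left are each at most $C\Delta$ and have a nonnegative sum. They are therefore $O(\Delta)$ in absolute value. This gives $\lambda|u_i-u_i'|\le C\Delta$ for $i=1,2$, and then for $i=3$. □

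**Theorem 3.1** *Let $\kappa>1$. There is a nonempty relatively open set $\Omega\subset X$ with the following property. Assume that either*

*(i) $\inf_k\alpha_k\rho^{2k}>0$ and the steps are exact, or*

*(ii) $\sum_k(\alpha_k\rho^{2k})^{-1}<\infty$ and the strong $c$-approximations are arbitrary.*

*Multiply the numerators of Problem 3.1 by a sufficiently large constant $M$, depending only on $\kappa$ and $\{\alpha_k\}$. Then, for every $x^0\in\Omega$,*

$$x^k-(0,v^k,0)\to0\qquad\text{and}\qquad e_{k+1}/e_k\to\rho.$$

*In particular, $\{x^k\}$ has three limit points, and $\{\lambda_k\}$ does not converge superlinearly.*

*Proof* We keep the original numerators and use the parameters $M\alpha_k$. Suppose that $x^k$ satisfies (14) with $j=k$, and let $x'$ be given by Lemma 3.1. By (3), $F^k(x^{k+1})-F^k(x')\le R^2/(2M\alpha_k)$. So (15) gives

$$\frac{\|u^{k+1}-u'\|}{\lambda_k}+\|z^{k+1}-v^{k+1}\|+\frac{y^{k+1}}{\lambda_k^2}\le\xi_{k+1}, \tag{16}$$

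where $\xi_{k+1}=C_1/(M\alpha_k\lambda_k^2)$.

Inequality (15) also shows that $x'$ is a sharp minimum with modulus $\lambda_k^2/C$. Enlarging $C_1$, we see from (13) that in case (i) we may take $\xi_{k+1}=0$ whenever $M\alpha_k\lambda_k^2\ge C_1$.

Put $\xi_0=\|z^0-v^0\|$ and $\theta_k=\xi_k+\xi_{k+1}+\lambda_k$. As long as (14) has held up to index $k$, Lemma 3.1 and (16) give

$$u^{k+1}/\lambda_k=v^{k+1}-v^k+O(\theta_k),\qquad\lambda_{k+1}/\lambda_k=\rho+O(\theta_k). \tag{17}$$

For the second relation we used $\max_i(v_i^{k+1}-v_i^k)/v_i^{k+1}=\rho$. Consequently there is $\bar\theta>0$, depending only on $\kappa$, such that $\theta_0+\dots+\theta_k\le\bar\theta$ implies both (14) at index $k+1$ and

$$\tfrac12\lambda_0\rho^{k+1}\le\lambda_{k+1}\le2\lambda_0\rho^{k+1}. \tag{18}$$

Conversely, suppose that (14) and the bounds (18) hold up to index $k$. In case (ii),

$$\theta_0+\dots+\theta_k\le\xi_0+2\kappa\lambda_0+\frac{8C_1}{M\lambda_0^2}\sum_{j\ge0}\frac1{\alpha_j\rho^{2j}}. \tag{19}$$

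In case (i) the same bound holds without the last term, provided that $M\lambda_0^2\inf_j\alpha_j\rho^{2j}\ge4C_1$.

Put $\hat\lambda=\min\{\eta,\bar\theta/(6\kappa)\}$. Let $\Omega$ consist of the points that satisfy (14) with $j=0$, together with $\xi_0<\bar\theta/3$ and $\hat\lambda/2<\lambda_0<\hat\lambda$. This set is relatively open. It contains $(\lambda(v^0-v^{-1})/\rho,\,v^0,\,0)$ for every $\lambda\in(\hat\lambda/2,\hat\lambda)$.

For large $M$, the bound (19) is at most $\bar\theta$ throughout $\Omega$. By induction, (14) and (18) hold for all $k$, and $\sum\theta_k\le\bar\theta$. Thus $\theta_k\to0$, and (16) and (17) give the result. □

Case (ii) covers the bundle method B2 of [16], whichever admissible models it uses. The proof of case (i) also applies without a proximal term. Hence the algorithm of [6] can cycle on a linear problem even though each of its subproblems has a unique solution. No tie-breaking rule can prevent this.

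## 4 Building problems with prescribed iterates

In Problem 3.1, moving to the next vertex lowers $F^k$ by an amount of order $e_k^2$. We now keep the ratios linear but allow $X$ to be nonpolyhedral, which raises this amount to nearly $e_k$. Fitting a convex problem to a chosen trajectory is a familiar way of obtaining counterexamples (see, e.g., [3]). Here the feasible set will be a convex hull.

The variables are $x=(u,z)\in\mathbb R^4\times\mathbb R^4$, and the ratios are $u_i/z_i$ for $i=1,\dots,4$. Fix $\kappa>1$ and $\nu>0$. For $j\in\mathbb N$ and $k\in\mathbb N\cup\{\infty\}$, put

$$\beta_j=\beta\,(j+1)^{-1-\nu/2},\qquad\gamma_j=\sin^2\beta_j,\qquad\psi_k=\frac\pi4+2\sum_{j\ge k}\beta_j.$$

We take $\beta>0$ so small that $\psi_0\le3\pi/8$, and that $\cos$ and $\sin$ vary by a factor of at most $\kappa$ on $[\pi/4,\psi_0]$. The sequence $\gamma_j$ is decreasing and of exact order $j^{-2-\nu}$.

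Let $\{a_k\}$ be **any** sequence in $[1/2,\kappa+1/2]$. Define

$$z^k=(a_k,\ 1+\kappa-a_k,\ \cos\psi_k,\ \sin\psi_k),\qquad u^0=z^0,\qquad\lambda_0=1,$$

$$u^{k+1}=\lambda_k\,[z^{k+1}-(1+\gamma_k)z^k],\qquad\lambda_{k+1}=\lambda_k\Big[1-(1+\gamma_k)\min_i\frac{z_i^k}{z_i^{k+1}}\Big]. \tag{20}$$

Put $x^k=(u^k,z^k)$. Let $X_0$ be the closed convex hull of the points $x^k$. Let $X_1$ be the closed convex hull of the points $x^k$ and $(0,z^k)$.

**Lemma 4.1** *The numbers $\lambda_k$ are positive and decreasing, and $\lambda_k=\lambda(x^k)$. Moreover:*

*(i) for $X=X_0$ or $X=X_1$, if $\alpha_k\lambda_k\gamma_k\ge R^2$ for all $k$, then exact steps from $x^0$ generate the sequence $\{x^k\}$;*

*(ii) for $X=X_1$, we have $\lambda^*=0$ and $X^*=\{0\}\times\overline{\operatorname{conv}}\{z^k\}$, and (H) holds;*

*(iii) for $X=X_0$, if $\lambda_k\to0$, then $\lambda^*=0$ and $X^*$ is the convex hull of the limit points of $\{x^k\}$.*

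*Proof* For $k\in\mathbb N\cup\{\infty\}$, consider the positive vector

$$\mu^k=\frac12\Big(\frac1{1+\kappa},\ \frac1{1+\kappa},\ \cos\psi_k,\ \sin\psi_k\Big).$$

Whatever the sequence $\{a_j\}$ is, we have

$$D_{kj}:=1-\langle\mu^k,z^j\rangle=\sin^2\frac{\psi_k-\psi_j}2,$$

and hence

$$\langle\mu^k,u^{j+1}\rangle=\lambda_j\,[(1+\gamma_j)D_{kj}-D_{k,j+1}-\gamma_j]. \tag{21}$$

The identity $\sin^2(A+B)-\sin^2B=\sin A\,\sin(A+2B)$ shows that

$$D_{kj}-D_{k,j+1}\ge\gamma_j\qquad(j<k\le\infty). \tag{22}$$

Suppose that $\lambda_j>0$. Then $\lambda_{j+1}=\lambda(x^{j+1})$ by (20), and $\langle\mu^\infty,u^{j+1}\rangle\ge\lambda_j\gamma_jD_{\infty j}>0$ by (21) and (22). So $u^{j+1}$ has a positive coordinate, and $0<\lambda_{j+1}<\lambda_j$. This proves the first assertion by induction. In particular, $X_0$ and $X_1$ are compact.

(i) Consider the affine function

$$L_k(u,z)=\langle\mu^k,u\rangle+\lambda_k\,(1-\langle\mu^k,z\rangle).$$

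It is nonnegative at $x^0$ and at every point $(0,z^j)$. At $x^{j+1}$ we use (21) and distinguish three cases.

- If $j<k$, then $L_k(x^{j+1})\ge0$ by (22).
- If $j=k$, then $L_k(x^{k+1})=-\lambda_k\gamma_k$, because $D_{kk}=0$ and $D_{k,k+1}=\gamma_k$.
- If $j>k$, then $D_{kj}\ge\gamma_{j-1}\ge\gamma_j$, and so
$$L_k(x^{j+1})\ge\lambda_j(D_{kj}-\gamma_j)+(\lambda_k-\lambda_j)D_{k,j+1}\ge0.$$

Thus the inequality

$$L_k(x)-L_k(x^{k+1})\ge\frac{\lambda_k\gamma_k}R\,\|x-x^{k+1}\| \tag{23}$$

holds at all the points generating $X$. It defines a closed convex set, so it holds on $X$.

The positive numbers $\mu_i^kz_i^k$ sum to $1$. Averaging the four terms of $F^k$ with these weights gives $F^k\ge L_k-\lambda_k$. Equality holds at $x^{k+1}$, where all four terms equal $-\lambda_k(1+\gamma_k)$. Hence (23) remains true with $F^k$ in place of $L_k$, and (13) applies.

(ii) On $X_1$ we have $\langle\mu^\infty,u\rangle\ge0$. Since $\mu^\infty>0$, this implies $\max_iu_i\ge\|u\|/C$. Also, $(0,z)\in X_1$ whenever $(u,z)\in X_1$. This identifies $\lambda^*$ and $X^*$, and gives $\max_ih_i(x)\ge\operatorname{dist}(x,X^*)/C$, which implies (H).

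(iii) As in (ii), $\lambda(x)\ge0$ with equality exactly when $u=0$. The set $X_0$ is the convex hull of the compact set formed by the $x^k$ and their limit points. We have $u=0$ at each limit point and $\langle\mu^\infty,u^k\rangle>0$ for each $k$. The assertion follows. □

**Theorem 4.1** *Let $\kappa>1$. In each of the following cases there is a problem of spread at most $\kappa$, with four linear ratios on a compact convex set, on which exact steps from a suitable $x^0$ give two limit points and $e_{k+1}/e_k\to\rho$.*

*(i) $\inf_k\alpha_k\rho^k(k+1)^{-2-\nu}>0$ for some $\nu>0$. The problem can then be chosen to satisfy (H).*

*(ii) $\inf_k\alpha_k\rho^k>0$.*

*Proof* (i) Take $X=X_1$, with $a_k=1$ for even $k$ and $a_k=\kappa$ for odd $k$. By Lemma 4.1(ii), the spread is $\kappa$ and (H) holds. By (20),

$$\lambda_{k+1}/\lambda_k=\rho-\gamma_k/\kappa.$$

These factors are positive and $\sum\gamma_k<\infty$, so $\lambda_k\ge\rho^k/C$. Therefore $\inf_k\alpha_k\lambda_k\gamma_k>0$. After multiplying the numerators by a large constant, we can apply Lemma 4.1(i).

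(ii) Take $X=X_0$ and $\nu=1$, and put $s_k=1/(2\sqrt{k+1})$. Let $a_k=1-s_k$ for even $k$ and $a_k=\kappa+s_k$ for odd $k$. By (20), $\lambda_{k+1}/\lambda_k\to\rho$ and

$$\lambda_{k+1}/\lambda_k\ge\rho+(s_k-\gamma_k)/\kappa.$$

So $\lambda_k\rho^{-k}$ grows faster than any power of $k$, and again $\inf_k\alpha_k\lambda_k\gamma_k>0$. By Lemma 4.1(iii), the spread is $\kappa$. We conclude as in (i). □

The same construction limits what can be deduced when the iterates do converge.

**Theorem 4.2** *Let $\{\varepsilon_k\}$ be a positive sequence tending to zero. There are a problem satisfying (H), a starting point and a sequence $\bar\alpha_k\to\infty$ with the following property. Whenever $\alpha_k\ge\bar\alpha_k$ for all $k$, the exact iterates converge to a solution, but*

$$\sum_k\|x^{k+1}-x^k\|=\infty\qquad\text{and}\qquad e_{k+1}/e_k\ge\varepsilon_k\ \text{ for all large }k.$$

*Proof* Take $X=X_1$, $\kappa=3$ and $\nu=1$, and put

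$$a_k=2+(-1)^ks_k,\qquad s_k=\min\Big\{1,\ 3\Big(\varepsilon_k+\gamma_k+\frac1{k+1}\Big)\Big\}.$$

Lemma 4.1 applies with $\bar\alpha_k=R^2/(\lambda_k\gamma_k)$. The sequence $\{z^k\}$ converges, and $u^k\to0$ by (20). Since $|a_{k+1}-a_k|\ge s_k$, the length is infinite.

At step $k$, one of $z_1,z_2$ increases by at least $s_k$, to a value of at most $3$. So (20) gives $\lambda_{k+1}/\lambda_k\ge s_k/3-\gamma_k$, which is at least $\varepsilon_k$ for large $k$. □

Thus the hypotheses of [16, Theorem 2.4] do not imply Roubi's condition for the tolerances in (1). Nor do they imply any prescribed speed for $e_{k+1}/e_k\to0$. We now collect the results on the choice of the parameters.

**Corollary 4.1** *Let $\kappa>1$ and $\alpha_k=\alpha_0q^k$ with $q>1$. For each class in Table 1, the stated condition holds if and only if every run of Algorithm 2.1 converges on every problem of that class with spread at most $\kappa$.*

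*Proof* Sufficiency follows from Theorems 2.1, 2.2 and 2.3, respectively. Necessity follows from Theorems 4.1(ii), 4.1(i) and 3.1(i). □

**Corollary 4.2** *Let $\alpha_k\to\infty$.*

*(i) If $\alpha_k^{1/k}\to1$, then on every problem satisfying (H), every run has finite length and its values converge superlinearly.*

*(ii) If $\liminf\alpha_k^{1/k}>1$, then there are a linear problem and a nonempty relatively open set of starting points from which every run has three limit points and only linearly convergent values.*

*Proof* Every problem has spread at most $\kappa$ for some $\kappa>1$, so (i) follows from Theorem 2.2. For (ii), choose $\kappa$ so large that $\rho^{-2}<\liminf\alpha_k^{1/k}$, and apply Theorem 3.1(ii). □

## 5 Conclusions and perspectives

On compact sets with Lipschitz denominators, the convergence assumption in [16, Theorem 2.4] can be removed for subexponential schedules such as $\alpha_k=k+1$. It cannot be removed for any geometric schedule without restricting the problem. The admissible geometric ratios are determined by the variation of the denominators on the solution set, and polyhedrality squares the threshold. The failure occurs with exact steps, so solving the subproblems more accurately does not cure it.

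Some questions remain open. Under (H), Theorems 2.2 and 4.1 leave a gap between the orders $k\rho^{-k}$ and $k^{2+\nu}\rho^{-k}$. We have not classified schedules that alternate between slow and fast growth. Finally, our convergence theorems do not cover unbounded feasible sets, or the weaker $c$-approximations used by the method B1 of [16].
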